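# On the Possible Error Rates of the Laplace Approximation in Regular Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Laplace approximation to the normalizing constant of a regular exponential family, in the canonical parameter and with a conjugate prior. Its relative error is known to be $O_p(n^{-1})$, and this rate is attained in examples. We give a non-Gaussian family in dimension ten whose error has exact order $n^{-2}$, and show that every rate $n^{-r}$, $r\in\mathbb N$, occurs in all sufficiently large dimensions. Conversely, in each dimension $k$ there is a finite $R(k)$ such that no non-Gaussian family beats $n^{-R(k)}$, outside a null set of true parameters. One may take $R(1)=R(2)=1$.

## 1 Introduction

### 1.1 Tightness of the Laplace Approximation

Under standard conditions, the Laplace approximation to a Bayesian normalizing constant has relative error $O_p(n^{-1})$ (Kass et al., 1990). Bilodeau et al. (2022) proved matching almost sure lower bounds for a Bernoulli, a multinomial and a Poisson model. They noted that the Gaussian model prevents a universal lower bound, and concluded that assumptions giving a faster rate must exclude their three examples.

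This leaves two questions. Does a lower bound hold for every non-Gaussian model in some broad class? If not, how fast can the approximation be? We address both for regular exponential families in the canonical parameter, which is the setting of their multinomial example.

### 1.2 Correction Terms and Exactness

Faster rates are usually obtained by changing the procedure. Tierney and Kadane (1986) cancel the leading errors in a ratio of two integrals. Adding correction terms gives any desired order, also in growing dimension (Katsevich, 2024; Katsevich and Katsevich, 2026). We leave the approximation unchanged.

The closest earlier results concern the saddlepoint approximation, whose first correction is the negative of the one studied here. In one dimension, only the normal, gamma and inverse Gaussian families make it exact after renormalization (Daniels, 1980; Blæsild and Jensen, 1985). The first correction vanishes identically only for the normal and inverse Gaussian families, and the latter is not regular. The one-dimensional case of our lower bounds is therefore essentially classical. Harremoës (2018) discusses exactness after renormalization in higher dimensions.

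There are also related questions in geometry. Kim and Kim (2012) characterize paraboloids by volumes of sections, and Agranovsky (2020) studies surfaces with terminating stationary phase expansions. Our two-dimensional lower bound is analogous to the affine Bernstein theorem of Trudinger and Wang (2000), which has a singular counterexample in dimension ten and has been extended through dimension nine (OpenAI, 2026). Our differential equation is different, and we do not use these results.

### 1.3 Contribution: Faster Rates and Their Limits

For regular families with canonical parameter and conjugate prior, we prove the following.

1. A compound Poisson–gamma model has error of exact order $n^{-2}$ at every true parameter when its dimension is ten (Theorem 3.1).
2. For every positive integer $r$, some family has error of exact order $n^{-r}$ at every true parameter (Theorem 3.2).
3. Every non-Gaussian family has error of exact order $n^{-r}$ at almost every true parameter, for an integer $r$ bounded in terms of the dimension alone (Theorem 4.1).
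4. This integer is $1$ in dimensions one and two, and for count or categorical data in any dimension (Theorems 4.2 and 4.3).

Thus excluding the Gaussian model restores a polynomial lower bound in each fixed dimension, but no single exponent works in all dimensions. Proofs are in the appendices.

## 2 Existing Result: The Laplace Expansion

### 2.1 Bayesian Inference in Exponential Families

Let $\mu$ be a measure on $\mathbb R^k$ that is not concentrated on an affine hyperplane, and put
$$\psi(\theta)=\log\int e^{\theta\cdot y}\mu(dy),\qquad \Theta=\{\theta:\psi(\theta)<\infty\}.$$
The family $e^{\theta\cdot y-\psi(\theta)}\mu(dy)$ is *regular* if $\Theta$ is nonempty and open. We call it *Gaussian* if $\psi$ is quadratic, that is, if it is a normal location family with known covariance.

In a regular family, $\psi$ is real analytic, has positive definite Hessian, and tends to infinity at boundary points of $\Theta$. Its gradient is a diffeomorphism onto an open convex set $\mathcal M$ (Barndorff-Nielsen, 1978). Consequently,
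$$D(\theta,\vartheta)=\psi(\theta)-\psi(\vartheta)-\nabla\psi(\vartheta)\cdot(\theta-\vartheta)$$
has compact sublevel sets in $\theta$ and grows at least linearly at infinity.

A prior density $\pi$ on $\Theta$ is *smooth* if it is positive, bounded and infinitely differentiable. It is *conjugate* if $\pi(\theta)\propto e^{-n_0D(\theta,\theta_0)}$ for some $n_0>0$ and $\theta_0\in\Theta$ (Diaconis and Ylvisaker, 1979). Conjugate priors are smooth.

For data $Y^{(n)}$ with sample mean $\bar Y_n$, the joint density is $\pi(\theta,Y^{(n)})=e^{n\{\theta\cdot\bar Y_n-\psi(\theta)\}}\pi(\theta)$. Let $\hat\theta_n$ be its maximizer and $\hat H_n$ the negative Hessian of its logarithm there. The signed relative error of the Laplace approximation is
$$E_n=\frac{\int_\Theta\pi(\theta,Y^{(n)})\,d\theta}{(2\pi)^{k/2}|\hat H_n|^{-1/2}\,\pi(\hat\theta_n,Y^{(n)})}-1.$$

**Assumption 1.** For some $\theta^*\in\Theta$, $\bar Y_n\to\nabla\psi(\theta^*)$ almost surely.

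We call $\theta^*$ the true parameter, although the data may be dependent and the model misspecified.

### 2.2 The Order of a Family

We use the following classical expansion (Hörmander, 1990, Theorem 7.7.5; Kass et al., 1990).

**Theorem 2.1.** *Let $B\subset\mathbb R^k$ be a closed ball. Let $h$ range over a bounded subset of $C^\infty(B)$, with uniformly positive definite Hessians and with minimizers $\hat x$ in a fixed compact subset of the interior. For every $r$, uniformly in $h$ as $N\to\infty$,*
$$\frac{\int_Be^{-Nh}}{(2\pi/N)^{k/2}|\nabla^2h(\hat x)|^{-1/2}e^{-Nh(\hat x)}}=1+\sum_{j=1}^r\frac{c_j[h](\hat x)}{N^j}+O(N^{-r-1}).$$
*Here $c_j[h]=P_j[h]/|\nabla^2h|^{3j}$, where $P_j$ is a polynomial with rational coefficients, depending only on $j$ and $k$, in derivatives of $h$ of order at least two.*

Write $c_j=c_j[\psi]$, an analytic function on $\Theta$. Let $g_{ij}=\psi_{ij}$, $C_{ijl}=\psi_{ijl}$, $T_l=g^{ij}C_{ijl}$ and $\rho_4=g^{ij}g^{lm}\psi_{ijlm}$, where subscripts on $\psi$ denote derivatives and repeated indices are summed. With tensor norms taken in the metric $g$, the first coefficient is
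$$c_1=\tfrac18|T|^2+\tfrac1{12}|C|^2-\tfrac18\rho_4.\tag{2.1}$$

The *order* of the family is the least $r$ such that $c_r$ is not identically zero, or $\infty$ if there is none.

**Proposition 2.2.** *In a regular family under Assumption 1, the following hold almost surely.*

*(a) For a smooth prior, $\hat\theta_n\to\theta^*$ and $E_n=c_1(\hat\theta_n)/n+O(n^{-2})$.*

*(b) For a conjugate prior and a family of finite order $r$, $n^rE_n\to c_r(\theta^*)$.*

By analyticity, the limit in (b) is nonzero outside a Lebesgue null set of $\theta^*$.

## 3 Faster Rates

### 3.1 Second Order: Compound Poisson–Gamma in Dimension Ten

For rates $\lambda_1,\dots,\lambda_k>0$, consider the model
$$N_i\sim\mathrm{Pois}\Big(\frac1{\lambda_1\cdots\lambda_k}\Big),\qquad Y_{ij}\mid N_i\overset{ind}{\sim}\mathrm{Gamma}(N_i,\lambda_j),\quad j=1,\dots,k.\tag{3.1}$$
The counts $N_i$ are unobserved, and $Y_i=0$ when $N_i=0$. This is a regular family with $\theta=-\lambda$ and $\psi=1/(\lambda_1\cdots\lambda_k)$. For $k=1$ it is a Tweedie family of index $3/2$.

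**Theorem 3.1.** *Under Assumption 1 and any smooth prior, model (3.1) satisfies*
$$nE_n\to\frac{k(10-k)}{24(k+1)}\,\lambda_1^*\cdots\lambda_k^*\qquad\text{a.s.}$$
*If $k=10$, then $E_n=O(n^{-2})$ almost surely. If in addition the prior is conjugate, then*
$$n^2E_n\to\frac{15}{121}(\lambda_1^*\cdots\lambda_{10}^*)^2\qquad\text{a.s.}$$

The terms of (2.1) do not vanish separately. For $k=10$ and $\lambda=(1,\dots,1)$, one has $(|T|^2,|C|^2,\rho_4)=(1440,720,1920)/11$.

### 3.2 Every Order: Compound Poisson with Normal–Gamma Jumps

Fix integers $p_1,\dots,p_J\ge0$ and real numbers $\alpha_j>p_j/2$. Write $\theta=-(\lambda_0,\lambda_1,\xi_1,\dots,\lambda_J,\xi_J)$ with $\lambda_j\in\mathbb R$ and $\xi_j\in\mathbb R^{p_j}$, so that $k=1+\sum_j(1+p_j)$. Define
$$\psi(\theta)=\frac1t\prod_{j=1}^J\lambda_j^{-\alpha_j},\qquad t=\lambda_0-\sum_{j=1}^J\frac{|\xi_j|^2}{2\lambda_j},\tag{3.2}$$
on $\Theta=\{\lambda_1,\dots,\lambda_J>0,\ t>0\}$. Appendix B.1 shows that this defines a regular family. Taking all $p_j=0$ and $\alpha_j=1$ gives (3.1), after relabelling.

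**Theorem 3.2.** *For every integer $r\ge1$ and every sufficiently large $k$, some $k$-dimensional family of the form (3.2) has order $r$. It can be chosen so that, under Assumption 1 and any conjugate prior,*
$$n^rE_n\to\frac{(-1)^{r+1}}{r(r+1)\,\psi(\theta^*)^r}\neq0\qquad\text{a.s.}$$

The family depends only on $r$ and $k$. It is not tuned to the sample size, the true parameter or the choice of conjugate prior.

## 4 Stochastic Lower Bounds

### 4.1 All Non-Gaussian Families of a Given Dimension

Let $R(k)$ be the supremum of the orders of non-Gaussian regular families of dimension $k$.

**Theorem 4.1.** *For every $k$, $R(k)$ is finite. Hence every non-Gaussian regular family of dimension $k$ has a Lebesgue null set $Z\subset\Theta$ such that, under Assumption 1 with $\theta^*\notin Z$ and any conjugate prior,*
$$\liminf_{n\to\infty}n^{R(k)}|E_n|>0\qquad\text{a.s.}$$

Regularity cannot be dropped, since every $c_j$ vanishes for the inverse Gaussian family. Exceptional parameters also occur: for $\psi=\cosh\theta$, the coefficient $c_1=(5\tanh^2\theta-3)/(24\cosh\theta)$ has two zeros.

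### 4.2 Two Parameters, or Discrete Data

**Theorem 4.2.** *Every non-Gaussian regular family of dimension $k\le2$ has order one.*

**Theorem 4.3.** *Every regular family whose support is finite or contained in $\{0,1,2,\dots\}^k$ has order one.*

In both cases, Proposition 2.2(a) shows that the $n^{-1}$ rate is tight for every smooth prior and almost every $\theta^*$. Theorem 4.3 covers minimal representations of log-linear models for contingency tables, Ising models and exponential random graph models.

**Remark 4.4.** Appending an independent Gaussian coordinate changes none of the $c_j$. Our results therefore give
$$R(1)=R(2)=1,\qquad 2\le R(k)<\infty\ \ (k\ge10),\qquad R(k)\to\infty.$$
We do not determine $R(k)$ for $k\ge3$, and our proof of finiteness gives no explicit bound. In particular, whether $R(k)=1$ for $3\le k\le9$ is left open. Within the class (3.2), ten is the smallest dimension with order above one (Appendix B.2).

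## References

Agranovsky, M. (2020). Locally polynomially integrable surfaces and finite stationary phase expansions. *J. Anal. Math.* 141.

Barndorff-Nielsen, O. (1978). *Information and Exponential Families in Statistical Theory.* Wiley.

Bilodeau, B., Tang, Y. and Stringer, A. (2022). On the tightness of the Laplace approximation for statistical inference. arXiv:2210.09442.

Blæsild, P. and Jensen, J. L. (1985). Saddlepoint formulas for reproductive exponential models. *Scand. J. Statist.* 12.

Box, G. E. P. (1949). A general distribution theory for a class of likelihood criteria. *Biometrika* 36.

Daniels, H. E. (1980). Exact saddlepoint approximations. *Biometrika* 67.

Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential families. *Ann. Statist.* 7.

Gindikin, S. G. (1964). Analysis in homogeneous domains. *Russian Math. Surveys* 19.

Harremoës, P. (2018). Statistical inference and exact saddle point approximations. arXiv:1805.02234.

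Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer.

Kass, R. E., Tierney, L. and Kadane, J. B. (1990). The validity of posterior expansions based on Laplace's method. In *Bayesian and Likelihood Methods in Statistics and Econometrics.* North-Holland.

Katsevich, A. (2024). The Laplace asymptotic expansion in high dimensions. arXiv:2406.12706.

Katsevich, A. and Katsevich, A. (2026). High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.

Kim, D.-S. and Kim, Y. H. (2012). Some characterizations of spheres and elliptic paraboloids II. arXiv:1208.5361.

Kolchin, E. R. (1973). *Differential Algebra and Algebraic Groups.* Academic Press.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30.

OpenAI (2026). The affine Bernstein theorem in dimensions three through nine. Preprint, github.com/openai/math.

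Shima, H. (2007). *The Geometry of Hessian Structures.* World Scientific.

Tierney, L. and Kadane, J. B. (1986). Accurate approximations for posterior moments and marginal densities. *J. Amer. Statist. Assoc.* 81.

Trudinger, N. S. and Wang, X.-J. (2000). The Bernstein problem for affine maximal hypersurfaces. *Invent. Math.* 140.

## A Proof of Proposition 2.2

Work on the event in Assumption 1, and fix a closed ball $B\subset\Theta$ centred at $\theta^*$.

For (a), put $h_n(\theta)=\psi(\theta)-\bar Y_n\cdot\theta-n^{-1}\log\pi(\theta)$. These functions converge in $C^\infty(B)$ to $D(\cdot,\theta^*)$ plus a constant. They are therefore eventually uniformly convex on $B$, and their minimizers over $B$ tend to $\theta^*$.

By concavity of the log-likelihood, there is $b>0$ such that, for large $n$, the likelihood outside $B$ is at most $e^{-nb}$ times its value at $\theta^*$. Since $\pi$ is bounded, the minimizer over $B$ is the global mode. Since $\pi$ is integrable, the complement of $B$ makes an exponentially small relative contribution to the integral. Now apply Theorem 2.1, noting that $c_1[h_n]=c_1+O(n^{-1})$ uniformly on $B$.

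For (b), define for real $N>0$
$$Q(N,\vartheta)=\Big(\frac N{2\pi}\Big)^{k/2}|\nabla^2\psi(\vartheta)|^{1/2}\int_\Theta e^{-ND(\theta,\vartheta)}d\theta.$$
Theorem 2.1 and the linear growth of $D$ give, locally uniformly in $\vartheta$,
$$Q(N,\vartheta)=1+\sum_{j=1}^rc_j(\vartheta)N^{-j}+O(N^{-r-1}).\tag{A.1}$$
For large $n$, the posterior is proportional to $e^{-(n+n_0)D(\theta,\hat\theta_n)}$. Hence $E_n=Q(n+n_0,\hat\theta_n)-1$, and (b) follows. ∎

## B Proofs for the Compound Poisson Examples

### B.1 The Model and Its Coefficients

For $u,v_j>0$ and $z_j\in\mathbb R^{p_j}$, let $\nu$ be the image of the measure
$$du\prod_{j=1}^J\frac{v_j^{\alpha_j-p_j/2-1}}{(2\pi)^{p_j/2}\,\Gamma(\alpha_j-p_j/2)}\,dv_j\,dz_j$$
under the map to $y=\big(u,(v_j+|z_j|^2/2,\ \sqrt u\,z_j)_{j=1}^J\big)$. Integrating first over $v_j,z_j$ and then over $u$ shows that $\int e^{\theta\cdot y}\nu(dy)$ equals (3.2) on $\Theta$ and is infinite elsewhere.

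Thus $\mu=\sum_{N\ge0}\nu^{*N}/N!$ has cumulant function $\psi$, with open domain $\Theta$. Since $\nu$ is absolutely continuous, $\mu$ is not concentrated on a hyperplane. When all $p_j=0$ and $\alpha_j=1$, $\nu$ is Lebesgue measure on the positive orthant, and tilting $\mu$ gives (3.1).

Put $a_j=1+p_j/2$ and $A=2+\sum_j\alpha_j$. With $B_i$ the Bernoulli polynomials, define
$$\delta_i=B_i(0)+B_i(1)+\sum_{j=1}^J\alpha_j^{1-i}B_i(a_j)-A^{1-i}B_i(k/2).$$

**Lemma B.1.** *If $\delta_i=0$ for $2\le i\le r$, then $c_1,\dots,c_{r-1}$ vanish identically and*
$$c_r=\frac{(-1)^{r+1}\delta_{r+1}}{r(r+1)\,\psi^r}.$$

The proof combines a gamma integral on a cone, of the kind studied by Gindikin (1964), with the expansion of gamma products used by Box (1949).

*Proof.* Fix $\vartheta\in\Theta$ and write $m=\nabla\psi(\vartheta)=(m_0,m_1,b_1,\dots,m_J,b_J)$. Differentiating (3.2) at $\vartheta$ gives
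$$m_0=\psi/t>0,\qquad m_j':=m_j-\frac{|b_j|^2}{2m_0}=\frac{\alpha_j\psi}{\lambda_j}>0.$$
Change variables from $\lambda_0$ to $t$ and integrate out the $\xi_j$. For $s\ge0$ this gives
$$\int_\Theta e^{m\cdot\theta}\psi(\theta)^{-s}d\theta=\frac{\Gamma(s+1)}{m_0^{s+1}}\prod_{j=1}^J\Big(\frac{2\pi}{m_0}\Big)^{p_j/2}\frac{\Gamma(\alpha_js+a_j)}{(m_j')^{\alpha_js+a_j}}.\tag{B.1}$$

The function $\psi$ is homogeneous of degree $1-A$, so
$$I(N):=\int_\Theta e^{N\{m\cdot\theta-\psi(\theta)\}}d\theta=N^{-k}\int_\Theta e^{m\cdot\theta-N^A\psi(\theta)}d\theta.\tag{B.2}$$
By Tonelli's theorem, for $s>0$, the integral $A\int_0^\infty N^{As+k-1}I(N)\,dN$ equals $\Gamma(s)$ times (B.1).

Euler's identity gives $\psi(\vartheta)-m\cdot\vartheta=A\psi(\vartheta)$. Hence $I(N)$ is a constant multiple of $N^{-k/2}e^{-NA\psi(\vartheta)}Q(N,\vartheta)$. Let $G_s$ be a gamma variable with shape $As+k/2$ and rate $A\psi(\vartheta)$. We have shown that
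$$\mathbb E\,Q(G_s,\vartheta)=K_1K_2^s\,\frac{\Gamma(s)\Gamma(s+1)\prod_j\Gamma(\alpha_js+a_j)}{\Gamma(As+k/2)},\tag{B.3}$$
where $K_1,K_2>0$ do not depend on $s$.

Suppose that $c_1(\vartheta)=\dots=c_{l-1}(\vartheta)=0$. By (B.2), $Q(N,\vartheta)=O(N^{-k/2})$ as $N\to0$. Together with (A.1), this gives, for all $N>0$,
$$|Q(N,\vartheta)-1-c_l(\vartheta)N^{-l}|\le K_3\,(N^{-l-1}+N^{-l-1-k}).$$
Taking negative moments of $G_s$, the logarithm of the left side of (B.3) is
$$c_l(\vartheta)\psi(\vartheta)^ls^{-l}+O(s^{-l-1})\qquad(s\to\infty).$$

On the right side, use Stirling's series
$$\log\Gamma(z+a)=(z+a-\tfrac12)\log z-z+\tfrac12\log2\pi+\sum_{i=1}^l\frac{(-1)^{i+1}B_{i+1}(a)}{i(i+1)z^i}+O(z^{-l-1}).$$
Comparing coefficients of $s^{-l}$ gives $c_l(\vartheta)\psi(\vartheta)^l=(-1)^{l+1}\delta_{l+1}/\{l(l+1)\}$. The lemma follows by induction on $l$. ∎

### B.2 Proof of Theorem 3.1

Here $J=k-1$, $a_j=\alpha_j=1$ and $A=k+1$. Since $B_2(x)=x^2-x+1/6$,
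$$\delta_2=\frac{k+1}6-\frac{B_2(k/2)}{k+1}=\frac{k(10-k)}{12(k+1)}.$$
For $k=10$ this vanishes. As $B_3(0)=B_3(1)=0$ and $B_3(5)=90$, we then have $\delta_3=-90/121$. Apply Lemma B.1 and Proposition 2.2. ∎

To justify the last claim of Remark 4.4, note that $6B_2(a)\ge(2a-1)^2$ whenever $|2a-1|\ge1$. For any family (3.2), the Cauchy–Schwarz inequality gives
$$6A\delta_2\ge\Big(2+\sum_j(2a_j-1)\Big)^2-6B_2(k/2)=\frac{k(10-k)}2,$$
which is positive for $k\le9$.

### B.3 Proof of Theorem 3.2

Index the coordinates of $\mathbb R^{r+2}$ by $0,\dots,r+1$, and let $e_{r+1}$ be the last basis vector. Put
$$v(a,\alpha)=\big(\alpha^{1-i}B_i(a)\big)_{i=0}^{r+1},\qquad\mathcal V=\big\{v(a,\alpha):a\in\{1,\tfrac32,2,\dots\},\ \alpha>a-1\big\}.$$
It suffices to show that, for all large $k$,
$$x^{(k)}=v(k/2,k)-v(0,1)-v(1,1)+e_{r+1}$$
is a finite sum of elements $v(a_j,\alpha_j)$ of $\mathcal V$, with repetitions allowed. Indeed, take $p_j=2a_j-2$ in (3.2). Coordinate $0$ of the sum says that $A=k$, and coordinate $1$ says that the dimension is $k$. The other coordinates say that $\delta_2=\dots=\delta_r=0$ and $\delta_{r+1}=1$. Lemma B.1 and Proposition 2.2(b) then give the theorem.

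**Step 1: real multiplicities.** We claim that $u=(2^{-i})_{i=0}^{r+1}$ is interior to the convex cone generated by $\mathcal V$. Otherwise, some nonzero $\ell\in\mathbb R^{r+2}$ satisfies $\ell\cdot v\ge0$ on $\mathcal V$ and $\ell\cdot u\le0$. Put $P(x)=\sum_i\ell_ix^i$, so that $P(1/2)\le0$.

The identity $B_i(x+y)=\sum_q\binom iqB_q(y)x^{i-q}$ gives
$$0\le\frac{\ell\cdot v(a,\alpha)}\alpha=\sum_{q=0}^{r+1}\frac{P^{(q)}(1/2)}{q!\,\alpha^q}\,B_q(a-\alpha/2).$$
Let $q$ be the least index with $P^{(q)}(1/2)\ne0$. Fix $y\in\mathbb R$, set $\alpha=2(a-y)$, multiply by $\alpha^q$, and let $a\to\infty$. We find that $P^{(q)}(1/2)B_q(y)\ge0$ for every $y$.

For $q=0$ this contradicts $P(1/2)\le0$. For $q\ge1$ it is impossible because $\int_0^1B_q=0$, so that $B_q$ takes both signs. This proves the claim.

**Step 2: small corrections.** Choose $a\in\{1,\frac32,\dots\}$ with $B_i(a)\ne0$ for all $i\le r+1$, and choose distinct $\beta_1,\dots,\beta_{r+1}>a$. Put $w=\sum_qv(a,\beta_q)$.

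Coordinate $1$ of $w$ does not depend on $\beta$. The Jacobian of the other coordinates has entries
$$(1-i)B_i(a)\beta_q^{-i},\qquad i\in\{0,2,\dots,r+1\},\quad 1\le q\le r+1.$$
It is nonsingular, since by Descartes' rule a nonzero polynomial with at most $r+1$ terms has at most $r$ positive roots. By the inverse function theorem, there is $\varepsilon>0$ such that $w+z$ is a sum of $r+1$ elements of $\mathcal V$ whenever $z_1=0$ and $|z|<\varepsilon$.

**Step 3: integer multiplicities.** By Step 1, we can write $u=\tau w+\sum_qt_qv^{(q)}$ as a finite sum with $\tau>0$, $t_q\ge0$ and $v^{(q)}\in\mathcal V$. Set
$$M=\lfloor(k-1)\tau\rfloor,\qquad M_q=\lfloor(k-1)t_q\rfloor,\qquad z=x^{(k)}-Mw-\sum_qM_qv^{(q)}.$$
Since $x^{(k)}=ku+O(1)$, the vector $z$ stays bounded as $k\to\infty$.

Coordinate $1$ of $x^{(k)}$ equals $(k-1)u_1=(k-1)/2$, and coordinate $1$ of each element of $\mathcal V$ is a positive multiple of $1/2$. Hence $2z_1$ is a nonnegative integer. The vector $z'=z-2z_1v(1,1)$ is bounded and has $z_1'=0$. Finally,
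$$x^{(k)}=M\Big(w+\frac{z'}M\Big)+\sum_qM_qv^{(q)}+2z_1\,v(1,1).$$
For large $k$ we have $|z'/M|<\varepsilon$, so Step 2 gives the required representation. ∎

## C Proofs for the Lower Bounds

### C.1 Proof of Theorem 4.1

We first show that a regular family of infinite order is Gaussian, and then obtain a bound depending only on $k$.

**Step 1: infinite order implies exactness.** Fix $\vartheta\in\Theta$. For a unit vector $u$, put
$$z=\operatorname{sgn}(s)\sqrt{D(\vartheta+su,\vartheta)}.$$
The quotient $D(\vartheta+su,\vartheta)/s^2$ extends analytically and positively across $s=0$. So $z$ is analytic in $(s,u)$, and $\partial_sz>0$ by strict convexity. By regularity, $s\mapsto z$ maps $\{s:\vartheta+su\in\Theta\}$ onto $\mathbb R$. Its inverse $s(z,u)$ is therefore analytic on $\mathbb R\times S^{k-1}$.

Polar coordinates give
$$\int_\Theta e^{-ND(\theta,\vartheta)}d\theta=\int_0^\infty e^{-Nz^2}z^{k-1}W(z)\,dz,\qquad W(z)=\int_{S^{k-1}}(s/z)^{k-1}\,\partial_zs\,du.$$
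The function $W$ is analytic on $\mathbb R$ because the sphere is compact, and it is even because $s(-z,u)=-s(z,-u)$. If $W(z)=\sum_jW_jz^{2j}$ near zero, comparison with (A.1) gives
$$c_j(\vartheta)=\frac{W_j\,\Gamma(j+k/2)}{W_0\,\Gamma(k/2)}.$$
If all $c_j$ vanish, then $W$ is constant. Thus $Q(N,\vartheta)=1$ for every real $N>0$ and every $\vartheta$.

**Step 2: exactness implies that the family is Gaussian.** We use two facts about a log-concave density $f$ on $\mathbb R^k$ with covariance $\Sigma$ (Lovász and Vempala, 2007, Section 5). First, $(\sup f)^2|\Sigma|$ is bounded by a constant depending only on $k$. Second, the skewness of every one-dimensional marginal is bounded by an absolute constant.

Let $\phi$ be the Legendre transform of $\psi$ on $\mathcal M$, and put $F=\frac12\log|\nabla^2\phi|$. Exactness says that
$$\log\int_\Theta e^{N\{m\cdot\theta-\psi(\theta)\}}d\theta=N\phi(m)+F(m)+\frac k2\log\frac{2\pi}N$$
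for all $m\in\mathcal M$ and $N>0$. Let $f$ be the log-concave density proportional to the integrand. Differentiating in $m$, its $j$th cumulant tensor is $N^{1-j}\nabla^j\phi+N^{-j}\nabla^jF$.

Its covariance is positive definite for arbitrarily small $N$, so $\nabla^2F$ is positive semidefinite. Also $\sup f=(N/2\pi)^{k/2}e^{-F}$, and so
$$(\sup f)^2|\Sigma|=(2\pi)^{-k}\,\big|I+N^{-1}(\nabla^2\phi)^{-1}\nabla^2F\big|.$$
This stays bounded as $N\to0$ only if $\nabla^2F(m)=0$. Since $m$ is arbitrary, $\nabla^3F=0$ as well.

The skewness of $f$ in direction $u$ is now $N^{-1/2}\,\partial_u^3\phi/(\partial_u^2\phi)^{3/2}$. Letting $N\to0$ again gives $\partial_u^3\phi=0$ for all $u$ and $m$. Thus $\phi$, and hence $\psi$, is quadratic.

**Step 3: a uniform bound.** Regard the $P_j$ of Theorem 2.1 as elements of the ring of differential polynomials over $\mathbb Q$ in one unknown and $k$ commuting derivations. The Ritt–Raudenbush theorem states that every increasing chain of radical differential ideals in this ring stabilizes (Kolchin, 1973, Chapter III).

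Let $\mathcal J_r$ be the smallest radical differential ideal containing $P_1,\dots,P_r$. There is then an $r_0$, depending only on $k$, such that $\mathcal J_{r_0}$ contains every $P_j$.

For a given $\psi$, the set $\{P:P[\psi]\equiv0\text{ on }\Theta\}$ is a radical differential ideal. If $c_1,\dots,c_{r_0}$ vanish identically, this ideal contains $\mathcal J_{r_0}$, so every $c_j$ vanishes. By Steps 1 and 2, the family is then Gaussian. Hence $R(k)\le r_0$.

The lower bound follows from Proposition 2.2(b), taking $Z$ to be the zero set of the first coefficient that is not identically zero. ∎

### C.2 Proof of Theorem 4.2

By appending a Gaussian coordinate, we may assume $k=2$. Suppose that $c_1\equiv0$. We must show that $C\equiv0$.

In this proof, gradients, norms, the Laplacian $\Delta$ and the area element $dA$ refer to the metric $g$. Its Christoffel symbols are $\frac12g^{lm}C_{ijm}$, and its Gauss curvature is $K=(|C|^2-|T|^2)/8$ (Shima, 2007, Chapter 2). In particular,
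$$\Delta f=g^{ij}\partial_i\partial_jf-\tfrac12T(\nabla f).$$
The function $L=\log\det g$ satisfies $dL=T$ and $g^{ij}\partial_i\partial_jL=\rho_4-|C|^2$. By (2.1), the equation $c_1=0$ gives
$$\Delta L=\tfrac12|T|^2-\tfrac13|C|^2,\qquad K+\tfrac14\Delta L=\tfrac1{24}|C|^2.\tag{C.1}$$

**Step 1: an integral bound.** Fix $\vartheta$ and put $h=D(\cdot,\vartheta)$. For $s>0$, the set $\{h\le s\}$ is a compact disc with smooth boundary. Away from $\vartheta$, let $\nu=\nabla h/|\nabla h|$, let $\tau$ be an orthogonal unit vector, and set
$$x=C(\tau,\tau,\nu),\quad y=C(\nu,\nu,\nu),\quad x'=C(\nu,\nu,\tau),\quad y'=C(\tau,\tau,\tau).$$
Then
$$|C|^2=3x^2+y^2+3x'^2+y'^2,\qquad|T|^2=(x+y)^2+(x'+y')^2.$$
The Riemannian Hessian of $h$ is $g-\frac12C(\cdot,\cdot,\nabla h)$. Therefore $\Delta h=2-\frac12(x+y)|\nabla h|$, and the level curves of $h$ have geodesic curvature $|\nabla h|^{-1}-x/2$.

For $t>0$, let $\eta=(1-h/t)_+^3$, a compactly supported $C^2$ function. On $\{h<t\}$, put $w=3|\nabla h|/(t-h)$, so that $\nabla\eta=-w\eta\nu$. Let $S=\int3t^{-3}(t-h)^2\,dA$, where integrals in this step are over $\{h<t\}$. We have
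$$\int\big(K-\tfrac12xw\big)\eta\,dA=2\pi-S,\tag{C.2}$$
$$\int\big(\tfrac23w^2+\tfrac12(x+y)w\big)\eta\,dA=2S,\tag{C.3}$$
$$\int\big(\tfrac12|T|^2-\tfrac13|C|^2-(x+y)w\big)\eta\,dA=0.\tag{C.4}$$
For (C.2), apply the Gauss–Bonnet theorem to $\{h\le s\}$, multiply by $3t^{-3}(t-s)^2$, and integrate over $0<s<t$ using the coarea formula. Equation (C.3) is $\int\Delta\eta\,dA=0$. Equation (C.4) follows from (C.1) on integrating $\eta\,\Delta L$ by parts.

The combination $36\,(\mathrm{C.2})+18\,(\mathrm{C.3})+6\,(\mathrm{C.4})$ eliminates $S$. It reads $\int\Phi\,\eta\,dA=72\pi$, where
$$\begin{aligned}\Phi&=6x^2-3xy+y^2-15xw+3yw+12w^2+6x'^2-3x'y'+y'^2\\&=\big(y-\tfrac32x+\tfrac32w\big)^2+\tfrac{15}4\big(x-\tfrac75w\big)^2+\tfrac{12}5w^2+\big(y'-\tfrac32x'\big)^2+\tfrac{15}4x'^2.\end{aligned}$$
This form is positive definite, so $\int(|C|^2+w^2)\eta\,dA$ is bounded uniformly in $t$. By monotone convergence and the inequality $|\nabla\eta|^2\le w^2\eta$,
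$$\int_\Theta|C|^2dA<\infty,\qquad\sup_{t>0}\int_\Theta|\nabla\eta|^2dA<\infty.\tag{C.5}$$

**Step 2: the integral vanishes.** Complete $e_1=\partial_1/\sqrt{g_{11}}$ to a global oriented orthonormal frame $(e_1,e_2)$. Its connection form is
$$\omega(X)=g(\nabla_Xe_1,e_2)=\tfrac12C(X,e_1,e_2),$$
and $d\omega=-K\,dA$. Multiply the second identity in (C.1) by $\eta$ and integrate by parts. Since $|\omega|\le|C|/2$ and $|T|\le\sqrt2\,|C|$,
$$\frac1{24}\int_\Theta|C|^2\eta\,dA\le\int_\Theta|C|\,|\nabla\eta|\,dA.$$
As $t\to\infty$, $\nabla\eta\to0$ uniformly on compact sets. Outside a large compact set, the contribution to the right side is uniformly small, by (C.5) and the Cauchy–Schwarz inequality. Hence the right side tends to zero, and $C\equiv0$. ∎

### C.3 Proof of Theorem 4.3

Let $\mathcal S$ be the support. Choose $v$ with positive coordinates such that $y\mapsto v\cdot y$ is injective on $\mathcal S$. Each sublevel set of this function in $\mathcal S$ is finite. Let $y_0$ be its minimizer. For $j=1,\dots,k$, let $y_j$ minimize it among support points outside the affine hull of $y_0,\dots,y_{j-1}$.

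Write $Y=y_0+\sum_jX_j(y_j-y_0)$. The derivatives of $\psi$ are the cumulants of $Y$, and (2.1) is invariant under invertible affine maps of $Y$. We may therefore compute $c_1$ from the cumulants of $X$.

Fix $\theta_0\in\Theta$. The point $\theta_t=\theta_0-tv$ lies in $\Theta$ for all $t\ge0$. As $t\to\infty$,
$$q_j:=\mathbb P_{\theta_t}(Y=y_j)\asymp e^{-t\,v\cdot(y_j-y_0)},$$
so $q_1\to0$ and $q_{j+1}=o(q_j)$.

A support point with $X_j\ne0$ lies outside the affine hull of $y_0,\dots,y_{j-1}$. It therefore either equals $y_j$ or satisfies $v\cdot y>v\cdot y_j$. All moments are finite at $\theta_0$, so dominated convergence gives, whenever $j\in\{i_1,\dots,i_l\}$,
$$\mathbb E_{\theta_t}[X_{i_1}\cdots X_{i_l}]=q_j\big(\mathbf 1\{i_1=\dots=i_l\}+o(1)\big).$$
The same estimate holds for the joint cumulant, since every other term in its expansion in moments has one factor $O(q_j)$ and another that is $o(1)$.

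Apply this with $j$ the largest index. The covariance of $(X_j/\sqrt{q_j})_{j=1}^k$ tends to the identity. For $l=3,4$, its cumulant of order $l$ with all indices equal to $k$ is $q_k^{1-l/2}(1+o(1))$, and every other cumulant of that order is $o(q_k^{1-l/2})$. By (2.1),
$$q_k\,c_1(\theta_t)\to\tfrac18+\tfrac1{12}-\tfrac18=\tfrac1{12}.$$
Hence $c_1$ is not identically zero. ∎
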